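# EXACT COUNTS AND GAUSSIAN FLUCTUATIONS FOR THE OUTLIERS OF SELF-COUPLED COVARIANCE MATRICES WITH ARBITRARY BOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the outliers of $M_d=n^{-1}\sum_\ell T_\ell\otimes Y_\ell Y_\ell^{\mathsf T}$, where $n$ and $d$ are comparable, the pairs $(T_\ell,Y_\ell)$ are i.i.d., and the weight is a bounded symmetric matrix of fixed size. The weight may vanish, accumulate at zero, change sign, and depend on all coordinates of the sample. Of the sample we assume only that its quadratic forms concentrate, with all moments, around a multiple of the trace. This includes mixtures of any number of classes with bounded means and isotropic, possibly non-Gaussian, noise. In every gap of the bulk, at a fixed distance from its edges, we prove that the roots of a determinant count the outliers exactly, and that eigenvalues and spectral projections converge at rate $n^{-1/2}$. For scalar weights we find their joint Gaussian limit, including at repeated roots. Its covariance is the sum of a sampling term and a universal term, and its mean records the dependence between the weight and the norm of the sample.

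*Mathematics Subject Classification (2020).* Primary 60B20; Secondary 60F05, 62H25.

*Keywords.* Weighted sample covariance matrices; spectral outliers; exact separation; central limit theorem; mixture models.

## 1. Introduction

A weighted covariance matrix is *self-coupled* when each weight depends on the sample it multiplies. Hessians of empirical risks and spectral estimators have this form. The dependence can push eigenvalues out of the bulk, as a spike does in the Baik–Ben Arous–Péché transition [6]. For single-index models this was analysed in [15, 17].

Ben Arous, Gheissari, Huang and Jagannath [7] located these outliers for Gaussian mixtures. Their weights depend on finitely many projections and may not accumulate at zero. Petkov [21] admitted exact zeros: for weights in $\{0\}\cup[\tau,M]$, the outliers to the right of the bulk obey the same determinant equation. That paper leaves two questions open, namely whether $\tau$ may tend to zero with $d$, and how fast the outliers converge.

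For centred Gaussian samples and finitely many indices, Kovačević, Zhang and Mondelli [13] determine the top eigenvalues for bounded scalar weights. Krzakala, Mergny and Piccolo [14] determine the largest eigenvalue for bounded matrix weights. Péché [20] obtains the bulk for general positive weights and independent sub-Gaussian coordinates, and outliers for radial functions of a projection of fixed rank. All these outlier theorems are of first order, and they split off a fixed-dimensional block on which the weight depends. The local laws of [9, 16] need no such block. However, they require the quadratic forms of each column to concentrate, which generally fails once the column carries a random weight.

We remove the gap $\tau$, the sign condition, the finite-dimensional block and the Gaussian assumption, and we carry the theory to second order. Theorem 2.1 gives exact counts in all gaps, with rate $n^{-1/2}$, for matrix weights. Theorem 2.2 gives the limit law of outliers and eigenvector overlaps for scalar weights, and shows that this rate is exact. Both questions of [21] are thereby answered. For constant weights, the corresponding results are exact separation [2] and the central limit theorems of [1, 5, 19]. We know of no published fluctuation theorem for weights depending arbitrarily on the sample.

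The proof has two parts. First, we start from the $rd\times rd$ effective matrix, where $r$ is the size of the weight, and exchange a fraction $1/n$ of it for one sample at a time. The change in the log-determinant is harmonic across a gap up to a small error, so no zero can appear there. This is a discrete relative of the random characteristics of [22]. Second, we use the martingale method of Bai and Silverstein [3]. Its conditional variances involve fourth moments of the sample in a random direction. We show that this projection is asymptotically Gaussian and independent of the weight, by the two-copy argument of Diaconis and Freedman [8].

**Scope.** The weights are bounded and of fixed size, the samples are isotropic in the sense of (2.1), and $n\asymp d$. Outliers are treated at a fixed distance from the bulk. The central limit theorem is for scalar weights and carries no rate. Weights depending on other samples, as after training on the same data, are not covered.

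## 2. Model and main theorems

Fix $r\in\mathbb N$, $\lambda>0$, $K\ge1$ and constants $(K_p)_{p\ge2}$. Assume $\phi:=n/d\in[K^{-1},K]$ and put $\kappa=1/(\lambda\phi)$. Let $T$ be a random real symmetric $r\times r$ matrix with $\|T\|\le K$. Let $Y\in\mathbb R^d$ satisfy
$$
\|Y^{\mathsf T}AY-\lambda^{-1}\operatorname{tr}A\|_{L^p}\le K_p\|A\|_F\qquad(A\in\mathbb R^{d\times d},\ p\ge2).\tag{2.1}
$$
The joint law of $(T,Y)$ is otherwise arbitrary and may depend on $n$. For i.i.d. copies $(T_\ell,Y_\ell)$, set
$$
M_d=\frac1n\sum_{\ell=1}^nT_\ell\otimes Y_\ell Y_\ell^{\mathsf T}.\tag{2.2}
$$

Condition (2.1) holds for $Y=m+\lambda^{-1/2}\xi$ when $m$ is a bounded random vector independent of $\xi$, and $\xi$ has independent standardized coordinates with uniformly bounded moments of each order. This follows by expanding the form and using [4, Lemma B.26].

For an $r\times r$ matrix $\alpha$, write $t[\alpha]=T(1+\alpha T)^{-1}$. For $\operatorname{Im}z>0$, let $S(z)$ be the unique solution with $\operatorname{Im}S\succ0$ of
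$$
S(z)^{-1}=-z+\lambda^{-1}\mathbb E\,t(z),\qquad t(z)=t[\kappa S(z)].\tag{2.3}
$$
The *bulk* $\nu$ is the probability measure with Stieltjes transform $r^{-1}\operatorname{tr}S$. Define
$$
F(z)=\mathbb E\big[t(z)\otimes YY^{\mathsf T}\big],\qquad B(z)=z-F(z),\qquad Q(z)=-B(z)^{-1}.\tag{2.4}
$$
Sections 3–4 show that $S,t,F$ extend holomorphically to $\mathbb C\setminus\operatorname{supp}\nu$. They also show that $Q(z)=\int(x-z)^{-1}V(dx)$ for a positive matrix measure $V$ of total mass $I$.

A *root* is a zero of $\det B$ outside $\operatorname{supp}\nu$, and $\mathcal Z$ is the set of roots. A *normalized basis* at a root $z_*$ is a real basis $(e_i)$ of $\operatorname{Ker}B(z_*)$ with $e_i^{\mathsf T}B'(z_*)e_j=\delta_{ij}$.

For $\delta\in(0,1)$, a real point $x$ is *$\delta$-regular* if $|x|\le1/\delta$ and $\operatorname{dist}(x,\operatorname{supp}\nu\cup\mathcal Z)\ge\delta$. A compact interval is $\delta$-regular if its endpoints are and it does not meet $\operatorname{supp}\nu$. Let $n_\pm$ count positive and negative eigenvalues, and put
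$$
\sigma(T,\alpha)=n_+(T+T\alpha T)-n_+(T).
$$
For $r=1$ and $1+\alpha T\ne0$, this equals $-\operatorname{sign}(T)\mathbf 1_{\{1+\alpha T<0\}}$.

**Theorem 2.1 (Counts and rates).** *Fix $\delta\in(0,1)$ and $p\ge2$. The following hold with a constant $C$ depending only on $\delta,p,r,\lambda,K$ and the constants in (2.1). Below, $u,v$ are deterministic unit vectors.*

1. *For $f\in C_c^\infty(\mathbb R)$, with $C$ also depending on $f$,*
$$
\Big\|u^{\mathsf T}\Big(f(M_d)-\int f\,dV\Big)v\Big\|_{L^p}+\Big\|\frac{\operatorname{tr}f(M_d)}{rd}-\int f\,d\nu\Big\|_{L^p}\le Cn^{-1/2}.
$$

2. *On $\mathbb R\setminus\operatorname{supp}\nu$ one has $B'\succeq I$. A root $z_*$ is real and has order $\dim\operatorname{Ker}B(z_*)$. Moreover $V(\{z_*\})=\sum_ie_ie_i^{\mathsf T}$ for any normalized basis. An interval at distance at least $\delta$ from $\operatorname{supp}\nu$ contains at most $C$ roots, counted with order.*

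3. *If $x$ is $\delta$-regular, then with probability at least $1-Cn^{-p}$ there is no eigenvalue of $M_d$ in $[x-\delta/2,x+\delta/2]$, and*
$$
n_-(M_d-x)=n_+(B(x))+\sum_{\ell=1}^n\sigma(T_\ell,\kappa S(x)).\tag{2.5}
$$
*If $x>\sup\operatorname{supp}\nu$, then on this event the number of eigenvalues above $x$ equals the number of roots above $x$.*

4. *Let $I$ be a $\delta$-regular interval containing the roots $z_1\le\dots\le z_m$, repeated according to order. Let $\Pi_I$ be the spectral projection of $M_d$ on $I$. On an event $\mathcal E$ of probability at least $1-Cn^{-p}$, exactly $m$ eigenvalues $\hat z_1\le\dots\le\hat z_m$ lie in $I$. Moreover*
$$
\big\|\mathbf 1_{\mathcal E}\max_i|\hat z_i-z_i|\big\|_{L^p}+\big\|u^{\mathsf T}(\Pi_I-V(I))v\big\|_{L^p}\le Cn^{-1/2}.
$$

Now let $r=1$. Put
$$
\vartheta=\frac{|Y|^2-d/\lambda}{\sqrt n},\qquad J(z,z')=\mathbb E[t(z)t(z')YY^{\mathsf T}],\qquad S[z,z']=\int\frac{\nu(dx)}{(x-z)(x-z')},
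$$
and, with all functions evaluated at $z$,
$$
\psi(z)=t\,(YY^{\mathsf T}-\lambda^{-1}F'),\qquad \mu(z)=-\mathbb E\big[\vartheta\,t\,\big(S\,t\,YY^{\mathsf T}+\phi(1-\kappa St)F'\big)\big].\tag{2.6}
$$
Let $\Xi(z)$, $z\notin\operatorname{supp}\nu$, be the Gaussian field of symmetric matrices with $\Xi(\bar z)=\overline{\Xi(z)}$, mean $\mu(z)$, and bilinear covariance
$$
\begin{aligned}
\operatorname{Cov}\big(a^{\mathsf T}\Xi(z)b,\ a'^{\mathsf T}\Xi(z')b'\big)={}&\operatorname{Cov}\big(a^{\mathsf T}\psi(z)b,\ a'^{\mathsf T}\psi(z')b'\big)\\
&+\frac\kappa\lambda S[z,z']\big(a^{\mathsf T}Ja'\;b^{\mathsf T}Jb'+a^{\mathsf T}Jb'\;b^{\mathsf T}Ja'\big),
\end{aligned}\tag{2.7}
$$
where $J=J(z,z')$. The right side is a sum of products of holomorphic Gram kernels. Hence the field exists and is holomorphic in $L^2$.

We write $X_n\approx X_n'$ if the bounded Lipschitz distance between the two laws tends to zero, along any sequence of models with $\delta$ and the constants above fixed.

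**Theorem 2.2 (Fluctuations).** *Let $r=1$.*

1. *For $j$ in a fixed finite set, take a $\delta$-regular interval $I_j$, a fixed real polynomial $f_j$, and deterministic real unit vectors $u_j,v_j$. Let $\gamma_j$ be the positively oriented circle with diameter $I_j$. Then, jointly in $j$,*
$$
\sqrt n\,u_j^{\mathsf T}\Big(f_j(M_d)\Pi_{I_j}-\int_{I_j}f_j\,dV\Big)v_j\ \approx\ \frac1{2\pi i}\oint_{\gamma_j}f_j(z)\,u_j^{\mathsf T}Q(z)\Xi(z)Q(z)v_j\,dz.
$$

2. *Suppose a $\delta$-regular interval contains a single root $z_*$, of order $m$, with normalized basis $(e_i)$. Put $\zeta=(e_i^{\mathsf T}Y)_{i\le m}$ and $R=I_m-(e_i^{\mathsf T}e_j)_{i,j}$, and evaluate $S,S',t$ at $z_*$. Then $\big(\sqrt n(\hat z_i-z_*)\big)_{i\le m}\approx$ the ordered eigenvalues of*
$$
\mathbb E\big[\vartheta t\big(\phi(1-\kappa St)R-S\,t\,\zeta\zeta^{\mathsf T}\big)\big]+Z_1+\sqrt{\phi/S'}\;R^{1/2}Z_2R^{1/2}.\tag{2.8}
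$$
*Here $Z_1$ is a centred Gaussian matrix with the covariance of $t(\zeta\zeta^{\mathsf T}+R/\lambda)$. The matrix $Z_2$ is an independent GOE matrix, with variance $1$ off the diagonal and $2$ on it.*

3. *If in addition $m=1$ and $|z_*|\ge\delta$, the variance of (2.8) is bounded below by a positive constant.*

Sections 3–7 prove Theorem 2.1, and Sections 8–9 prove Theorem 2.2.

## 3. The bulk equation and its denominators

For $\eta>0$, let $\mathcal D_\eta$ be the set of square matrices $G$ with $\operatorname{Im}G\succeq\eta G^*G$. This is the closed ball of centre $i/(2\eta)$ and radius $1/(2\eta)$. In particular it is convex and contains $0$. Its invertible elements are dense, and they are the inverses of the matrices with imaginary part $\preceq-\eta$.

**Lemma 3.1.** *Let $G,G_0,G_1\in\mathcal D_\eta$ and $\operatorname{Im}X\preceq0$.*

(a) *$\|(1+GX)^{-1}\|\le1+\|X\|/\eta$.*

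(b) *$U^{\mathsf T}GU\in\mathcal D_{\eta/\|U\|^2}$ for every real $U\neq0$.*

(c) *With $D=G_1-G_0$ and $X_s=X(1+(G_0+sD)X)^{-1}$,*
$$
\log\Big|\frac{\det(1+G_1X)}{\det(1+G_0X)}\Big|=\operatorname{Re}\Big[\operatorname{tr}X_0D-\tfrac12\operatorname{tr}(X_0D)^2+\int_0^1(1-s)^2\operatorname{tr}(X_sD)^3\,ds\Big].
$$

*Proof.* For invertible $G$, use $(1+GX)^{-1}=1-(G^{-1}+X)^{-1}X$. Density then gives (a). Part (b) follows from $UU^{\mathsf T}\preceq\|U\|^2$. Part (c) is Taylor's formula, since $\partial_sX_s=-X_sDX_s$. ∎

We shall use the identities
$$
t[\alpha]-t[\alpha']=t[\alpha](\alpha'-\alpha)t[\alpha'],\qquad -\operatorname{Im}t[\alpha]=t[\alpha](\operatorname{Im}\alpha)t[\alpha]^*=t[\alpha]^*(\operatorname{Im}\alpha)t[\alpha].\tag{3.1}
$$
The next lemma treats an error as a shift of the spectral parameter, following Haagerup and Thorbjørnsen [10].

**Lemma 3.2 (Stability).** *Let $s\in[0,1]$, and let $S_1,S_2\in\mathcal D_\eta$ be invertible with $S_i^{-1}=b_i+s\lambda^{-1}\mathbb E\,t[\kappa S_i]$. If $\operatorname{Im}b_2\preceq-\eta$, then $\|S_1-S_2\|\le2\|b_1-b_2\|/\eta^2$.*

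*Proof.* Put $\beta=\|b_1-b_2\|$. If $\beta>\eta/2$, use that $\mathcal D_\eta$ has diameter $1/\eta$. Otherwise $\operatorname{Im}b_i\preceq-\eta/2$ for both $i$. Write $D=S_1-S_2$, $t_i=t[\kappa S_i]$ and $c=s\kappa/\lambda$. By (3.1),
$$
D=S_1(b_2-b_1)S_2+cS_1\mathbb E[t_1Dt_2]S_2,
$$
$$
\operatorname{Im}S_1=S_1\big(-\operatorname{Im}b_1+c\,\mathbb E\,t_1(\operatorname{Im}S_1)t_1^*\big)S_1^*,\qquad \operatorname{Im}S_2=S_2^*\big(-\operatorname{Im}b_2+c\,\mathbb E\,t_2^*(\operatorname{Im}S_2)t_2\big)S_2.\tag{3.2}
$$
Let $\omega$ be the maximum of $|u^*Dv|$ under $u^*(\operatorname{Im}S_1)u=v^*(\operatorname{Im}S_2)v=1$. At a maximizer put $a=|S_1^*u|>0$ and $b=|S_2v|>0$. The Cauchy–Schwarz inequality and (3.2) give
$$
\omega\le\beta ab+\omega\sqrt{(1-\eta a^2/2)(1-\eta b^2/2)}\le\beta ab+\omega(1-\eta ab/2).
$$
Thus $\omega\le2\beta/\eta$. Finally $\|D\|\le\omega/\eta$. ∎

The solvability of (2.3) is known [12, 14, 18], and it also follows quickly here. With $\eta=\operatorname{Im}z$, the map $S\mapsto(-z+\lambda^{-1}\mathbb E\,t[\kappa S])^{-1}$ sends $\mathcal D_\eta$ continuously into itself. Brouwer's theorem gives a solution, and Lemma 3.2 gives uniqueness and continuity. Uniqueness forces $S^{\mathsf T}=S$. The last inequality, with $S_1=S_2$ and $\beta=0$, shows that $D\mapsto D-cS\,\mathbb E[tDt]S$ is injective. So $S$ is holomorphic, by the implicit function theorem.

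A holomorphic matrix function $G$ on $\mathbb C^+$ with $\operatorname{Im}G\succeq0$ and $i\eta G(i\eta)\to-I$ is the Stieltjes transform of a positive matrix measure of mass $I$. We call this its *spectral measure*. In particular $S$ has one, with the same support as $\nu$.

**Lemma 3.3 (Denominators).** *Almost surely $t$ extends holomorphically to $\mathbb C\setminus\operatorname{supp}\nu$. There $S$ and $1+\kappa ST$ are invertible, and*
$$
\|t(z)\|\le K+\kappa K^2/\operatorname{dist}(z,\operatorname{supp}\nu).
$$

*Proof.* The function $G^+=(S^{-1}+\kappa T)^{-1}$ has a spectral measure. Since $(1+\kappa ST)^{-1}=1-\kappa St$,
$$
\operatorname{Im}G^+=(1-\kappa St)(\operatorname{Im}S)(1-\kappa St)^*\preceq2\operatorname{Im}S+2\kappa^2St(\operatorname{Im}S)t^*S^*.
$$
By (3.2), $\mathbb E\operatorname{Im}G^+\preceq2(1+\kappa\lambda)\operatorname{Im}S$. Stieltjes inversion and Fatou's lemma show that the spectral measure of $G^+$ is almost surely carried by $\operatorname{supp}\nu$. Hence $G^+$ extends, with norm at most the inverse distance to that set. Equation (2.3) and the identities $t=T-\kappa TG^+T$ and $(1+\kappa ST)(1-\kappa G^+T)=1$ persist by reflection and continuity. ∎

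## 4. The effective matrix and root multiplicity

Put $U=n^{-1/2}I_r\otimes Y$, so that $M_d=\sum_\ell X_\ell$ with $X_\ell=U_\ell T_\ell U_\ell^{\mathsf T}$, and $F=n\mathbb E[UtU^{\mathsf T}]$. For an $rd\times rd$ matrix $A$, let $\operatorname{Ptr}A$ be the $r\times r$ matrix of normalized traces of its blocks.

By (2.1), all moments of $\|U\|$ are bounded. Also, for deterministic $u$ and $A$,
$$
\|U^{\mathsf T}u\|_{L^p}\le\frac{C|u|}{\sqrt n},\qquad \|U^{\mathsf T}AU-\kappa\operatorname{Ptr}A\|_{L^p}\le\frac{C\|A\|_F}n,\qquad \|U^{\mathsf T}AU\|_{L^p}\le\frac{C\|A\|_{\rm tr}}n.\tag{4.1}
$$
The third bound follows from the first by singular value decomposition. By duality, (2.1) also gives, for every scalar random variable $\xi$,
$$
\big\|\mathbb E[\xi(YY^{\mathsf T}-\lambda^{-1}I)]\big\|_F\le C\|\xi\|_{L^2}.\tag{4.2}
$$
A similar Cauchy–Schwarz step appears in [20] for radial weights. From (2.3) and (4.2),
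$$
F(z)-z=S(z)^{-1}\otimes I+\Delta(z),\qquad \|F(z)\|+\|\Delta(z)\|_F\le C\operatorname*{ess\,sup}\|t(z)\|.\tag{4.3}
$$
This bound on $\Delta$ replaces the fixed summary dimension.

*Proof of Theorem 2.1(2).* By (3.1), $\operatorname{Im}F\preceq0$ on $\mathbb C^+$. So the roots are real, and $Q$ has a spectral measure $V$ carried by $\operatorname{supp}\nu\cup\mathcal Z$. In a gap, $t'=-\kappa tS't\preceq0$, whence $B'\succeq I$.

At a root with kernel of dimension $m$, take the Schur complement onto the kernel, as in [21, Section 7]. It is $\varepsilon$ times the compression of $B'(z_*)$, up to $O(\varepsilon^2)$. Thus $\det B$ vanishes to order $m$, and $B(z_*+\varepsilon)^{-1}=\varepsilon^{-1}\sum_ie_ie_i^{\mathsf T}+O(1)$. This identifies the atom.

The ordered eigenvalues of $B$ increase strictly along a gap, so the roots in an interval are counted by the change of inertia of $B$. At distance $\delta$ from the bulk, $S^{-1}\otimes I$ has constant inertia and no eigenvalue in $(-\delta,\delta)$. By the Hoffman–Wielandt inequality, adding $\Delta$ changes the sign of at most $\|\Delta\|_F^2/\delta^2\le C$ eigenvalues. ∎

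## 5. Inserting the samples one at a time

For $1\le k\le n+1$, define
$$
H_k(z)=\sum_{\ell<k}X_\ell+\frac{n-k+1}nF(z)-z,\qquad G_k=H_k^{-1}.\tag{5.1}
$$
Then $H_1=-B$ and $H_{n+1}=M_d-z$. For $\operatorname{Im}z=\eta>0$, we have $G_k\in\mathcal D_\eta$.

For a quantity depending on $z$, with $0<\eta=|\operatorname{Im}z|\le1$, we write $O(b)$ if its $L^p$ norm is at most $C_pb\,\eta^{-C}$ for every $p$. Matrices are measured in operator norm. The lower half-plane is handled by conjugation.

Products are estimated by Hölder's inequality. Sums of martingale differences are estimated by Burkholder's inequality, $\|\sum d_j\|_{L^p}\le C_p(\sum\|d_j\|_{L^p}^2)^{1/2}$. We write $\mathbb E_k$ for conditioning on the first $k$ samples.

**Proposition 5.1.** *Uniformly in $k$ and in deterministic unit vectors $u,v$,*
$$
u^{\mathsf T}(G_k-Q)v=O(n^{-1/2}),\qquad \operatorname{Ptr}G_k=S+O(n^{-1/2}).
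$$

*Proof.* Write $G=G_k$, $\bar G=\mathbb EG$ and $s=(k-1)/n$. For $\ell<k$, let $G^\ell=(H_k-X_\ell)^{-1}$ and $\tau_\ell=t_\ell[U_\ell^{\mathsf T}G^\ell U_\ell]$. Lemma 3.1 gives $\tau_\ell=O(1)$. Woodbury's formula reads
$$
G-G^\ell=-G^\ell U_\ell\tau_\ell U_\ell^{\mathsf T}G^\ell,\qquad X_\ell G=U_\ell\tau_\ell U_\ell^{\mathsf T}G^\ell.\tag{5.2}
$$
By (4.1), $u^{\mathsf T}(G-G^\ell)v=O(n^{-1})$, even conditionally on all samples other than the $\ell$th. Since $G-\bar G=\sum_\ell(\mathbb E_\ell-\mathbb E_{\ell-1})(G-G^\ell)$, we obtain
$$
u^{\mathsf T}(G-\bar G)v=O(n^{-1/2}).\tag{5.3}
$$

Put $\hat S=\operatorname{Ptr}\bar G\in\mathcal D_\eta$, $\hat t=t[\kappa\hat S]$ and $\hat F=\mathbb E[\hat t\otimes YY^{\mathsf T}]$. Averaging (5.3) over coordinate vectors and using (4.1) gives $U_\ell^{\mathsf T}G^\ell U_\ell=\kappa\hat S+O(n^{-1/2})$. Hence $\tau_\ell=\hat t_\ell+O(n^{-1/2})$.

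Insert this and (5.2) in $I=\mathbb E[H_kG]$. Tested against unit vectors, each sample contributes an error $O(n^{-3/2})$. Therefore
$$
\bar G=\big((1-s)F+s\hat F-z\big)^{-1}+O(n^{-1/2}).\tag{5.4}
$$
Let $S_1^{-1}=-z+\lambda^{-1}\mathbb E[(1-s)t+s\hat t]$. By (4.2), the inverse in (5.4) differs from $S_1\otimes I$ by $O(1)$ in Frobenius norm. Taking partial traces gives $\hat S=S_1+O(n^{-1/2})$.

So $S_1$ solves the equation of Lemma 3.2 with $b=-z+(1-s)\lambda^{-1}\mathbb Et$, up to $O(n^{-1/2})$. The matrix $S$ solves it exactly. It follows that $\hat S=S+O(n^{-1/2})$ and $\hat F=F+O(n^{-1/2})$. Now (5.3) and (5.4) finish the proof. ∎

We pass to the real axis by almost analytic extension. For $f\in C_c^\infty(\mathbb R)$, set
$$
\tilde f(x+iy)=\chi(y)\sum_{j\le N}f^{(j)}(x)\frac{(iy)^j}{j!},
$$
where $\chi$ is a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. Both $\bar\partial\tilde f$ and $\nabla^2\tilde f$ are bounded by $C|y|^{N-1}$.

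Let $h$ be holomorphic near $\operatorname{supp}\tilde f$. The Cauchy–Pompeiu and Poincaré–Lelong formulas state that
$$
f(x)h(x)=\frac1\pi\int\frac{\bar\partial\tilde f(z)\,h(z)}{x-z}\,dA(z),\qquad \sum_{h(x)=0}f(x)=\frac1{2\pi}\int\nabla^2\tilde f\,\log|h|\,dA.\tag{5.5}
$$
In the second formula, $h$ is assumed to have only real zeros, which are counted with order. Harmonic terms in $\log|h|$ contribute nothing. For $N$ large, Minkowski's inequality shows that a function which is $O(b)$ contributes at most $C_pb$ in $L^p$ to either integral.

The first formula with $h=1$, combined with Proposition 5.1 for $k=n+1$, proves Theorem 2.1(1).

## 6. No spurious outliers and exact counts

Fix a $\delta$-regular point $x$.

**Proposition 6.1.** *With probability at least $1-Cn^{-p}$, none of the functions $\det H_k$ vanishes on $[x-\delta/2,x+\delta/2]$.*

*Proof. Step 1: the increments.* For $k\le n$, let $\Gamma_k=(H_k-F/n)^{-1}\in\mathcal D_\eta$. This matrix depends only on the first $k-1$ samples, and $\Gamma_k-G_k=O(n^{-1})$. Put $a_k(A)=U_k^{\mathsf T}AU_k-\kappa S$. Proposition 5.1 and (4.1) give $a_k(\Gamma_k)=O(n^{-1/2})$. Moreover,
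$$
\frac{\det H_{k+1}}{\det H_k}=\frac{\det(1+U_k^{\mathsf T}\Gamma_kU_kT_k)}{\det(1+\Gamma_kF/n)}.
$$
Apply Lemma 3.1(c) to the numerator, starting at $\kappa S$, and to the denominator, starting at $0$. In the numerator both endpoints lie in $\mathcal D_{\eta/(\kappa+\|U_k\|^2)}$. The two remainders are $O(n^{-3/2})$ and $O(n^{-2})$.

For $A$ depending only on the first $k-1$ samples,
$$
\mathbb E_{k-1}\operatorname{tr}(t_ka_k(A))=n^{-1}\operatorname{tr}(FA)-\kappa\,\mathbb E\operatorname{tr}(tS).\tag{6.1}
$$
The first term on the right cancels the linear term of the denominator. Consequently
$$
\log|\det H_{k+1}|-\log|\det H_k|=h_k+\operatorname{Re}\Lambda_k(\Gamma_k)+O(n^{-3/2}),\tag{6.2}
$$
where
$$
h_k=\log|\det(1+\kappa ST_k)|-\kappa\operatorname{Re}\mathbb E\operatorname{tr}(tS),
$$
$$
\Lambda_k(A)=(1-\mathbb E_{k-1})\operatorname{tr}(t_ka_k(A))-\tfrac12\operatorname{tr}(t_ka_k(A))^2+\tfrac12n^{-2}\operatorname{tr}(FA)^2.
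$$
On the strip $|\operatorname{Re}z-x|<\delta$, each $h_k$ is harmonic by Lemma 3.3. So is $\log|\det H_1|$, because the strip contains no root.

*Step 2: boundedly many zeros.* The first term of $\Lambda_k(\Gamma_k)$ is a martingale difference of size $O(n^{-1/2})$. The other two are $O(n^{-1})$. Summing (6.2) shows that each $\log|\det H_k|$ is a harmonic function on the strip plus $O(1)$.

Use (5.5) with $f\ge0$ supported in $(x-\delta,x+\delta)$ and equal to $1$ on $I_0=[x-3\delta/4,x+3\delta/4]$. It shows that the number $\mathcal N_k$ of zeros of $\det H_k$ in $I_0$ has bounded moments of all orders.

*Step 3: no zeros.* Let $V_k$ be the spectral measure of $G_k$. On $I_0$ it consists of atoms at zeros of $\det H_k$. At such a zero $x'$, we have $H_k(x')V_k(\{x'\})=0$. Hence the rank of the atom is at most the order of the zero, and $\operatorname{tr}V_k(I_0)\le\mathcal N_k$. Define
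$$
G_k^{\rm far}(z)=\int_{\mathbb R\setminus I_0}\frac{V_k(dx')}{x'-z},\qquad N_k=\Gamma_k-G_k^{\rm far}.
$$
Both depend only on the first $k-1$ samples, and
$$
\|N_k\|_{\rm tr}\le rd\,\|\Gamma_k-G_k\|+\mathcal N_k/\eta=O(1).
$$
By (4.1), $U_k^{\mathsf T}N_kU_k=O(n^{-1})$. Therefore
$$
\Lambda_k(\Gamma_k)-\Lambda_k(G_k^{\rm far})=(1-\mathbb E_{k-1})\operatorname{tr}(t_kU_k^{\mathsf T}N_kU_k)+O(n^{-3/2}).
$$
The first term on the right is a martingale difference of size $O(n^{-1})$. So these differences sum to $O(n^{-1/2})$.

By (6.1), $\Lambda_k(G_k^{\rm far})$ is holomorphic on $|\operatorname{Re}z-x|<3\delta/4$. On that strip, each $\log|\det H_k|$ is thus harmonic up to $O(n^{-1/2})$. Apply (5.5) again, with $f\ge0$ supported inside $I_0$ and equal to $1$ on $[x-\delta/2,x+\delta/2]$. The number of zeros in the latter interval has $L^p$ norm at most $C_pn^{-1/2}$ for every $p$. Markov's inequality and a union bound over $k$ conclude the proof. ∎

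*Proof of Theorem 2.1(3).* Work on the event of Proposition 6.1, with $n$ large. There $\|G_k(x)\|\le2/\delta$. So $\Gamma_k(x)^{-1}=H_k(x)-F(x)/n$ has the inertia of $H_k(x)$, and $\|\Gamma_k(x)-G_k(x)\|\le C/n$.

The function $a_k(G_k)$ is holomorphic on $|\operatorname{Re}z-x|<\delta/2$ and is $O(n^{-1/2})$ off the axis. The first formula in (5.5) bounds its value at $x$ by $C_pn^{-1/2}$ in $L^p$ on this event. Outside a further event of probability $Cn^{-p}$, we therefore have
$$
\|a_k(\Gamma_k)\|\,\|t_k\|<1\quad\text{at }x,\text{ for all }k.\tag{6.3}
$$

Let $H$ be real symmetric and invertible. If $T$ is invertible, compute the inertia of $\left[\begin{smallmatrix}H&U\\U^{\mathsf T}&-T^{-1}\end{smallmatrix}\right]$ through both Schur complements. This gives
$$
n_-(H+UTU^{\mathsf T})=n_-(H)+\sigma(T,U^{\mathsf T}H^{-1}U).
$$
The same holds for singular $T$, by restriction to its range.

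The integer $\sigma(T,\alpha)$ is constant along any path on which $1+\alpha T$ is invertible, because $T+T\alpha T$ then has constant rank. By (6.3), the segment from $\kappa S(x)$ to $U_k^{\mathsf T}\Gamma_k(x)U_k$ is such a path. Hence
$$
n_-(H_{k+1}(x))=n_-(H_k(x))+\sigma(T_k,\kappa S(x)).
$$
Summing over $k$ proves (2.5).

By Lemma 3.3, $\sigma(T,\kappa S(x))$ is constant along each gap. To the right of the bulk it is zero, since $S(x)\to0$ as $x\to\infty$. Finally $B(x')\succ0$ for large $x'$, so $n_-(B(x))$ is the number of roots above $x$. ∎

## 7. Outlier locations and spectral projections

*Proof of Theorem 2.1(4).* Write $I=[x_-,x_+]$. Let $\mathcal E$ be the event that the conclusions of part (3) hold at both endpoints. Subtracting the two instances of (2.5) shows that $I$ contains $n_+(B(x_+))-n_+(B(x_-))=m$ eigenvalues.

Choose a smooth $f$ equal to $1$ on $I$ and supported in its $\delta/2$-neighbourhood, with derivatives bounded in terms of $\delta$. Then $\int f\,dV=V(I)$, and $f(M_d)=\Pi_I$ on $\mathcal E$. Part (1) gives the bound on the projection.

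For the eigenvalues, assume $m\ge1$. The positive spectral subspace of $Q(x_-)$ and the negative spectral subspace of $Q(x_+)$ intersect in dimension at least $m$. Let the columns of $P$ be $m$ orthonormal vectors in this intersection. Since $\|B(x_\pm)\|\le C$, we have $P^{\mathsf T}(Q(x_-)-Q(x_+))P\succeq c>0$. On the other hand,
$$
Q(x_-)-Q(x_+)=\int\frac{(x_+-x_-)\,V(dx)}{(x-x_-)(x_+-x)}\preceq\frac{x_+-x_-}{\delta^2}\,V(I).
$$
Thus $P^{\mathsf T}V(I)P\succeq c'>0$.

By part (2), the restriction of $V$ to $I$ is a sum of $m$ rank-one atoms at $z_1,\dots,z_m$. Hence the $z_i$ are the generalized eigenvalues of the pair
$$
\Big(P^{\mathsf T}\!\int_Ix\,dV\,P,\ \ P^{\mathsf T}V(I)P\Big).
$$
Likewise, on $\mathcal E$, the $\hat z_i$ are those of $(P^{\mathsf T}M_d\Pi_IP,\ P^{\mathsf T}\Pi_IP)$ whenever the second matrix is invertible.

Let $\epsilon$ be the distance between the two pairs. If $\epsilon\le c'/2$, the min–max principle gives $\max_i|\hat z_i-z_i|\le C\epsilon$. Otherwise this bound is trivial. Since $m\le C$, part (1) applied to $f$ and $xf$ gives $\|\mathbf 1_{\mathcal E}\epsilon\|_{L^p}\le Cn^{-1/2}$. ∎

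## 8. The mean of the resolvent

In Sections 8–9, $r=1$, $y_\ell=Y_\ell/\sqrt n$ and $G=(M_d-z)^{-1}$. Spectral parameters range over a fixed compact subset of $\mathbb C\setminus\mathbb R$. By (4.3), (5.2) and Proposition 5.1,
$$
\|Q-SI\|_F=O(1),\qquad \mathbb EG=Q+O(n^{-1/2}),\qquad \tau_\ell=t_\ell+O(n^{-1/2}).\tag{8.1}
$$
These estimates are unaffected by deleting one or two samples.

Put $\rho(z,z')=\kappa\lambda^{-1}S(z)S(z')\,\mathbb E[t(z)t(z')]$. By (3.2), $\rho(z,\bar z)\le1-\eta^2|S(z)|^2$, and $|S|$ is bounded below by (2.3). The Cauchy–Schwarz inequality then gives $|\rho|\le1-c$. From (2.3) and (3.1),
$$
S[z,z']=\frac{S(z)S(z')}{1-\rho(z,z')},\qquad F'(z)=-\kappa S'(z)J(z,z).\tag{8.2}
$$

**Proposition 8.1.** *$\sqrt n(\mathbb EG-Q)=-Q\mu Q+O(n^{-1/2})$.*

*Proof.* Let $(T,Y)$ be the first sample, $y=y_1$, $\bar G=\mathbb EG^1$ and $D=G^1-\bar G$. Then $\bar G=\mathbb EG+O(n^{-1})$. By (5.2), $I+z\mathbb EG=n\mathbb E[\tau_1yy^{\mathsf T}G^1]$. Expand
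$$
\tau_1=t-t^2(y^{\mathsf T}\bar Gy-\kappa S)-t^2y^{\mathsf T}Dy+O(n^{-1}).
$$
Terms linear in $D$ have mean zero. Thus
$$
I+z\bar G=\big(F-\mathbb E[t^2(y^{\mathsf T}\bar Gy-\kappa S)YY^{\mathsf T}]\big)\bar G-n\mathbb E[t^2(y^{\mathsf T}Dy)\,yy^{\mathsf T}D]+O(n^{-1}).\tag{8.3}
$$

*The term quadratic in $D$ is $O(n^{-1})$.* We first note that, for every scalar $\xi$,
$$
\|\mathbb E[\xi Y^{\otimes3}]\|_F\le C\sqrt n\,\|\xi\|_{L^4}.\tag{8.4}
$$
Indeed, by (4.2) the $i$th slice of this tensor is $\lambda^{-1}\mathbb E[\xi Y_i]I$ plus a matrix of Frobenius norm at most $C\|\xi\|_{L^4}$. Also $|\mathbb E[\xi Y]|\le C\|\xi\|_{L^2}$.

Test the quadratic term against unit vectors $u,v$, and put $\xi=t^2u^{\mathsf T}Y$. Let $D_j=(\mathbb E_j-\mathbb E_{j-1})D$. By orthogonality of martingale differences, the term equals
$$
n^{-1}\sum_{j\ge2}\mathbb E\big[\xi\,(Y^{\mathsf T}D_jY)(Y^{\mathsf T}D_jv)\big].
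$$
By (5.2), $Y^{\mathsf T}D_jY=O(1)$ and $Y^{\mathsf T}D_jv=O(n^{-1/2})$. Replacing the Woodbury factor of sample $j$ by $t_j$ therefore costs $O(n^{-1})$ in the $j$th summand.

Let $A,A'$ be two copies of the resolvent without samples $1$ and $j$, sharing the samples before $j$ and otherwise independent. After the replacement, the $j$th summand is
$$
n^{-2}\mathbb E\big[\xi\,t_j^2\,(Y^{\mathsf T}AY_j)^2(Y^{\mathsf T}A'Y_j)(Y_j^{\mathsf T}A'v)\big]-n^{-2}\mathbb E\big[\xi\,(Y^{\mathsf T}AFAY)(Y^{\mathsf T}A'FA'v)\big].
$$
The second expectation is $O(n)$. Given $A,A'$, the first is the pairing of $\mathbb E[\xi Y^{\otimes3}]$ with
$$
(A\otimes A\otimes A')\,\mathbb E\big[t_j^2(Y_j^{\mathsf T}A'v)Y_j^{\otimes3}\big].
$$
It is $O(n)$ by (8.4). Each summand is thus $O(n^{-1})$, which proves the claim.

*The remaining term.* Put $\theta=\vartheta/\sqrt n=|y|^2-\kappa$ and $\varepsilon=d^{-1}\operatorname{tr}\bar G-S=O(n^{-1/2})$. By (8.1), $\|\bar G-SI\|_F=O(1)$. So (4.1) gives
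$$
y^{\mathsf T}\bar Gy-\kappa S=S\theta+\kappa\varepsilon+O(n^{-1}).
$$
Now (8.3) becomes
$$
\bar G=Q-Q\Theta Q+O(n^{-1}),\qquad \Theta=-\mathbb E[t^2(S\theta+\kappa\varepsilon)YY^{\mathsf T}]=O(n^{-1/2}).\tag{8.5}
$$
We take normalized traces. By (4.3), up to errors $O(n^{-1})$,
$$
d^{-1}\operatorname{tr}Q-S=-S^2d^{-1}\operatorname{tr}\Delta=-S^2\phi\,\mathbb E[t\theta],
$$
$$
d^{-1}\operatorname{tr}(Q\Theta Q)=S^2d^{-1}\operatorname{tr}\Theta=-S^2\lambda^{-1}\mathbb E[t^2(S\theta+\kappa\varepsilon)].
$$
Solving for $\varepsilon$, with $\lambda^{-1}=\phi\kappa$ and (8.2), gives
$$
\varepsilon=-S'\phi\,\mathbb E[\theta t(1-\kappa St)]+O(n^{-1}).
$$
Substitution in (8.5) yields $\sqrt n\,\Theta=\mu+O(n^{-1/2})$. ∎

## 9. Gaussian fluctuations

We use the martingale central limit theorem in the following form [11, Theorem 3.2 and Corollary 3.1]. Suppose real martingale differences $d_j$ satisfy $\sum\mathbb Ed_j^4\to0$. If $\sum d_j^2$ or $\sum\mathbb E_{j-1}d_j^2$ converges in probability to a constant, then $\sum d_j$ is asymptotically centred normal with that variance.

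Vector versions follow by the Cramér–Wold device. Deterministic variances that are bounded but do not converge are handled by passing to subsequences.

### 9.1. Products of two resolvents

For $s\in[0,1]$, put
$$
c_s(z,z')=\frac\kappa\lambda\,\frac{s\,S(z)S(z')}{1-s\rho(z,z')}.
$$

**Lemma 9.1.** *Let $\tilde M_d$ be a copy of $M_d$ sharing its first $j$ samples, the others being independent. Put $s=j/n$, $G=G(z)$ and $\tilde G=(\tilde M_d-z')^{-1}$. For bounded deterministic $u,v$,*
$$
u^{\mathsf T}G\tilde Gv=u^{\mathsf T}Q(z)\big(I+\lambda c_s(z,z')J(z,z')\big)Q(z')v+O(n^{-1/2}).
$$

*Proof.* Deleting a sample from one or both factors changes the left side by $O(n^{-1})$. Indeed, by (5.2) the change is a sum of at most three terms $(u^{\mathsf T}Ay_\ell)\,O(1)\,(y_\ell^{\mathsf T}A'v)$, with $A,A'$ bounded and independent of $y_\ell$. As in (5.3), it suffices to compute $W=\mathbb E[G\tilde G]$.

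Put $\omega=d^{-1}\operatorname{tr}W$ and $a=Q(z)u$. From $G=Q-Q(M_d-F)G$,
$$
u^{\mathsf T}G\tilde Gv=a^{\mathsf T}\tilde Gv+a^{\mathsf T}FG\tilde Gv-\sum_\ell\tau_\ell(a^{\mathsf T}y_\ell)\,y_\ell^{\mathsf T}G^\ell\tilde Gv.
$$
For $\ell>j$, the summand has mean $n^{-1}a^{\mathsf T}FWv+O(n^{-3/2})$. For $\ell\le j$, removing sample $\ell$ from $\tilde G$ gives the same contribution, plus
$$
-\tau_\ell\tilde\tau_\ell\,(a^{\mathsf T}y_\ell)(y_\ell^{\mathsf T}G^\ell\tilde G^\ell y_\ell)(y_\ell^{\mathsf T}\tilde G^\ell v).
$$
By (4.1) and the concentration just proved, the quadratic form here is $\kappa\omega+O(n^{-1/2})$. So this extra term has mean $-n^{-1}\kappa\omega\,a^{\mathsf T}JQ(z')v+O(n^{-3/2})$. Hence
$$
W=Q(z)(I+s\kappa\omega J)Q(z')+O(n^{-1/2}).
$$
Taking normalized traces, with (4.2) and (8.1), gives $\omega=S(z)S(z')+s\rho\omega+O(n^{-1/2})$. Solving for $\omega$ completes the proof. ∎

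### 9.2. Projecting a sample on a vector martingale

**Lemma 9.2.** *Let $w^i=\sum_{j\le n}d_j^i$, for finitely many $i$, be $\mathbb R^d$-valued martingales for one filtration, independent of $(T,Y)$. Assume that, for all $p$ and $x\in\mathbb R^d$,*
$$
\mathbb E_{j-1}|x^{\mathsf T}d_j^i|^p\le C_p(|x|/n)^p.
$$
*Put $\Sigma_{ii'}=\lambda^{-1}\mathbb E[w^i\cdot w^{i'}]$, and assume $w^i\cdot w^{i'}-\lambda\Sigma_{ii'}\to0$ in $L^2$. Let $g\sim N(0,\Sigma)$ be independent of $(T,Y)$. Let $P$ be a polynomial of fixed degree whose coefficients are functions of $(T,Y)$, bounded in every $L^p$. Then*
$$
\mathbb E\big[P\big((Y^{\mathsf T}w^i)_i\big)\,\big|\,w\big]-\mathbb EP(g)\to0\quad\text{in }L^2.
$$

*Proof.* Summing over coordinates gives $|d_j^i|=O(n^{-1/2})$. Conditioning then gives $d_j^i\cdot d_{j'}^{i'}=O(n^{-3/2})$ for $j\ne j'$. So $A=\sum_jd_j^i(d_j^{i'})^{\mathsf T}$ satisfies $\mathbb E\|A\|_F^2\le C/n$. Also $w^i\cdot w^{i'}-\operatorname{tr}A$ is a sum of martingale differences of size $O(n^{-1})$, and so it is $O(n^{-1/2})$.

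Take an independent copy $(T',Y')$ and condition on both samples. The vector $(Y^{\mathsf T}w^i,Y'^{\mathsf T}w^i)_i$ is then a martingale, with increments $O(n^{-1/2})$. Its quadratic covariations have the forms $Y^{\mathsf T}AY$, $Y'^{\mathsf T}AY'$ and $Y^{\mathsf T}AY'$. By (2.1), the first two equal $\Sigma_{ii'}+o(1)$ in $L^2$. The third is $O(n^{-1/2})$ in $L^2$.

By Markov's inequality, the hypotheses of the martingale central limit theorem hold conditionally, uniformly over a set of values of the two samples of probability $1-o(1)$. On that set the conditional law approaches $N(0,\Sigma\oplus\Sigma)$.

All moments are bounded, so expectations of polynomials converge. The conditional expectation in the statement therefore has mean $\mathbb EP(g)+o(1)$. Its second absolute moment, written with the two copies, is $|\mathbb EP(g)|^2+o(1)$. ∎

### 9.3. The resolvent field

**Proposition 9.3.** *Jointly for finitely many nonreal $z$ and bounded deterministic real $u,v$,*
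$$
\sqrt n\,u^{\mathsf T}(G(z)-Q(z))v\approx-u^{\mathsf T}Q(z)\Xi(z)Q(z)v.
$$

*Proof.* Proposition 8.1 gives the mean. Enlarge the family so that it is closed under complex conjugation. Put $a=Q(z)u$ and $b=Q(z)v$. In this proof, $G^k$ denotes the resolvent of $M_d-X_k$.

By (5.2) and (8.1), the martingale differences of $\sqrt n\,u^{\mathsf T}Gv$ are
$$
D_k=-n^{-1/2}(1-\mathbb E_{k-1})\big[t_k\,Y_k^{\mathsf T}\,\mathbb E_{k-1}[G^ku\,(G^kv)^{\mathsf T}]\,Y_k\big]+O(n^{-1}).
$$
Put $s=(k-1)/n$ and $w_u=\mathbb E_{k-1}Gu-\mathbb EGu$. Then $\mathbb E_{k-1}G^ku=a+w_u+O(n^{-1/2})$ in Euclidean norm.

Let $C_k$ be the conditional bilinear covariance matrix of $G^ku$ and $G^kv$ given the first $k-1$ samples. The conditional form of (5.3) gives $\|C_k\|\le C/n$, so $\|C_k\|_F\le Cn^{-1/2}$. By (2.1),
$$
Y_k^{\mathsf T}C_kY_k=\lambda^{-1}\operatorname{tr}C_k+O(n^{-1/2}).
$$
A product of two conditional expectations is the conditional expectation of a product of copies sharing $k-1$ samples. Hence Lemma 9.1 and (5.3) give, up to errors $O(n^{-1/2})$,
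$$
\lambda^{-1}w_u(z)^{\mathsf T}w_{u'}(z')=c_s(z,z')\,a^{\mathsf T}J(z,z')a',\qquad \lambda^{-1}\operatorname{tr}C_k=(c_1-c_s)(z,z)\,a^{\mathsf T}J(z,z)b,\tag{9.1}
$$
where $a'=Q(z')u'$. Thus $D_k=-n^{-1/2}(1-\mathbb E_{k-1})P_k+O(n^{-1})$, with
$$
P_k=t_k\big[(a+w_u)^{\mathsf T}Y_k\;(b+w_v)^{\mathsf T}Y_k+(c_1-c_s)\,a^{\mathsf T}Jb\big].
$$

By (5.2) and (9.1), Lemma 9.2 applies to the real and imaginary parts of the vectors $w$. It applies along every sequence $k=k(n)$, and hence uniformly in $k$. In computing conditional covariances, we may therefore replace $Y_k^{\mathsf T}w_u$ and $Y_k^{\mathsf T}w_v$ by Gaussian variables $g_u,g_v$. These are independent of $(T,Y)$, and their covariances are given by (9.1).

Since $c_1(z,z)J(z,z)=-F'(z)/\lambda$, the variable $P_k$ becomes
$$
a^{\mathsf T}\psi(z)b+t\,(a^{\mathsf T}Y\,g_v+b^{\mathsf T}Y\,g_u)+t\,(g_ug_v-\mathbb Eg_ug_v).
$$
The three terms belong to different Gaussian chaoses, and so they are uncorrelated. By Wick's formula, the covariance of two such expressions is
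$$
\operatorname{Cov}\big(a^{\mathsf T}\psi(z)b,\ a'^{\mathsf T}\psi(z')b'\big)+\big(2c_s+\mathbb E[t(z)t(z')]\,c_s^2\big)\big(a^{\mathsf T}Ja'\;b^{\mathsf T}Jb'+a^{\mathsf T}Jb'\;b^{\mathsf T}Ja'\big).
$$
A direct computation gives $2c_s+\mathbb E[t(z)t(z')]c_s^2=\partial_s(sc_s)$. The average of this factor over $k$ is therefore $c_1+o(1)$, and $c_1=\kappa\lambda^{-1}S[z,z']$ by (8.2).

So the summed conditional covariances approach (2.7) in probability. Since $\sum_k\mathbb E|D_k|^4\le C/n$, the martingale central limit theorem applies. ∎

### 9.4. Proof of Theorem 2.2

*Part (1).* Multiply $f_j$ by the cutoff of Section 7 and call the product $f$. Outside an event of vanishing probability, (5.5) writes the left side as
$$
\frac1\pi\int\bar\partial\tilde f(z)\,\sqrt n\,u_j^{\mathsf T}(G-Q)v_j\,dA(z).
$$
The random function in the integrand has $L^2$ norm at most $C\eta^{-C}$ and is holomorphic off the axis. The same holds for $u_j^{\mathsf T}Q\Xi Qv_j$. By Cauchy's estimates, both are Lipschitz in $L^2$ on compact subsets of $\mathbb C\setminus\mathbb R$.

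The two area integrals can thus be approximated in $L^2$, uniformly in $n$, by the same finite Riemann sums. Proposition 9.3 shows that the left side is asymptotically distributed as
$$
-\frac1\pi\int\bar\partial\tilde f\;u_j^{\mathsf T}Q\Xi Qv_j\,dA.
$$
On the support of $\tilde f$, the function $Q\Xi Q$ has poles only at the roots in $I_j$. For $N\ge\deg f_j$, we have $\tilde f=f_j$ near these roots. Stokes' theorem gives the stated contour integral.

*Part (2).* Let $P$ have columns $B'(z_*)e_i$, whose norms are bounded. Then $P^{\mathsf T}V(I)P=I_m$ and $V(I)P=[e_1\cdots e_m]$. By Theorem 2.1(4), $P^{\mathsf T}\Pi_IP\to I_m$ in probability.

Apply part (1), by linearity, to $z-z_*$. Since $Q$ has principal part $V(I)/(z_*-z)$, the residue theorem gives
$$
\sqrt n\,P^{\mathsf T}(M_d-z_*)\Pi_IP\approx\big(e_i^{\mathsf T}\Xi(z_*)e_j\big)_{i,j}.
$$
As in Section 7, the numbers $\sqrt n(\hat z_i-z_*)$ are the generalized eigenvalues of the left side with respect to $P^{\mathsf T}\Pi_IP$. Finally,
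$$
R=-(e_i^{\mathsf T}F'e_j)_{i,j}=\kappa S'\,(e_i^{\mathsf T}Je_j)_{i,j}\succeq0.
$$
Substituting this in (2.6)–(2.7), with $1/(\lambda\kappa)=\phi$, yields (2.8).

*Part (3).* The variance is at least $2\phi R^2/S'$, and $c\le S^2\le S'\le\delta^{-2}$. Since $F(z_*)e_1=z_*e_1$,
$$
|z_*|\,|e_1|^2=|\mathbb E\,t\zeta^2|\le C|e_1|\,(\mathbb E\,t^2\zeta^2)^{1/2}.
$$
Also $|e_1|^2\ge1/\|B'(z_*)\|\ge c$. Hence $R=\kappa S'\,\mathbb E\,t^2\zeta^2$ is bounded below. ∎

## 10. Gaussian mixtures and ReLU gates

### 10.1. The mixture model

In [21], $Y=L(m_b+\lambda^{-1/2}g)+\lambda^{-1/2}L^\perp w$ and $T=h_b(g)$. Here $b$ is a class label, $g\in\mathbb R^q$ and $w\in\mathbb R^{d-q}$ are standard Gaussian, and the three are independent. We now allow any bounded measurable $h_b$.

Equation (2.3) is the bulk equation of [21]. With $B_G$ its $q\times q$ effective matrix,
$$
B(z)=LB_G(z)L^{\mathsf T}-S(z)^{-1}(I-LL^{\mathsf T}).
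$$
So our roots are the zeros of $\det B_G$, and each gap contains at most $q$ of them. The matrix $L^{\mathsf T}V(\{z_*\})L$ is the limit in [21, (2.20)].

Our constants do not involve the distribution of $T$ near zero. Thus $\tau=\tau_d$ may tend to zero at any speed, or be absent, provided the effective quantities are computed from the law at dimension $d$.

For fixed $h_b$, one may also replace $n/d$ by its limit $\phi_\infty$, as is done in [21]. At a point $x$ of a gap for $\phi_\infty$, Lemma 3.3 shows that
$$
(S,\phi)\mapsto-\frac1S+\frac1\lambda\,\mathbb E\frac T{1+ST/(\lambda\phi)}
$$
is holomorphic near $(S(x),\phi_\infty)$. Its $S$-derivative there is $1/S'(x)>0$. The implicit solution for nearby $\phi$ is real and increasing on the axis, so uniqueness identifies it with the solution of (2.3).

Compact subsets of gaps therefore persist, and $B_G$ changes by $O(|\phi-\phi_\infty|)$. The roots move by the same amount, because $B_G'\succeq I$. So does $V(I)$, which is a contour integral. Hence assertions (2)–(7) of [21, Theorem 2.1] hold for all bounded weights. Their counting and convergence statements extend to every gap, with rate $n^{-1/2}+|n/d-\phi_\infty|$. We add nothing to its elementary statements on the kernel and the atom at zero.

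In this model $\mathbb E[\vartheta\mid b,g]=O(n^{-1/2})$, so the mean in (2.8) tends to zero. A simple outlier is then asymptotically normal about the root computed with $\phi=n/d$, with variance
$$
\frac1n\Big(\operatorname{Var}\big[t(\zeta^2+R/\lambda)\big]+\frac{2\phi R^2}{S'(z_*)}\Big).\tag{10.1}
$$

As an illustration, for the gate of [21, Figure 1] the bracket in (10.1) is about $24.9$. This predicts standard deviations $0.16,\ 0.11,\ 0.08,\ 0.06$ for $d=500,\ 1000,\ 2000,\ 4000$. The small simulations in [21, Section 12.6] report $0.13,\ 0.10,\ 0.06,\ 0.05$.

### 10.2. Networks with several units

Consider $\sum_{i\le r}c_i\max(w_i^{\mathsf T}Y,0)$, with deterministic parameters and bounded $c_i$. Away from the kinks, its gradient in $(w_1,\dots,w_r)$ is $j\otimes Y$, where $j_i=c_i\mathbf 1_{\{w_i^{\mathsf T}Y>0\}}$.

For a loss with bounded second derivative $\ell''$, the full Gauss–Newton matrix is (2.2) with $T=\ell''jj^{\mathsf T}$. Theorem 2.1 applies to it under (2.1), cross-neuron blocks included. This covers the logistic loss, whose weights may accumulate at zero.

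### 10.3. A gate that shifts the mean

Let $Y$ be Gaussian with covariance $I/\lambda$ and a bounded mean. Take $T=\mathbf 1_{\{|Y|^2>d/\lambda\}}$, which depends on every coordinate. Suppose the mean of $Y$ is large enough to produce an isolated simple root to the right of the bulk.

At this root $S<0$, and $t=t_0T$ with $t_0=(1+\kappa S)^{-1}>1$. The mean in (2.8) is
$$
t_0^2\,\mathbb E\big[\vartheta_+(\phi R+|S|\zeta^2)\big]\ge\phi R\,\mathbb E\vartheta_+.
$$
This is bounded below, because $\vartheta$ is asymptotically a nondegenerate centred Gaussian and $R\ge c$. The outlier is therefore displaced from the root by an amount comparable to its standard deviation, and the first term of (2.8) cannot be omitted.
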